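# The complexity of weighing information against strength in General Lotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how hard it is to compute the value of information in the General Lotto game. Two players with unequal budgets receive private signals about random battlefield valuations. We fix rational valuations, prior and budgets, and let only the finite signal structure vary. If all valuation vectors are proportional, signals are irrelevant. In every other case, comparing the equilibrium payoff with a given rational number is EXPTIME-complete, and computing it to a given number of digits is PSPACE-complete. This holds even if the stronger player's signal is independent of the valuations and the weaker player's signal is nearly so. In the three battlefield game of Paarporn, Chandan, Alizadeh and Marden, deciding whether the weaker player wins is EXPTIME-complete at exactly those rational parameters where full information would let it win. The hardness requires both fine precision and correlated signals. Error $\varepsilon$ is attainable in time polynomial in $1/\varepsilon$, and in time polynomial in $\log(1/\varepsilon)$ if the signals are independent given the state.

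## I. Introduction

A competitor with fewer resources may still prevail if it knows better where they are needed. Paarporn, Chandan, Alizadeh and Marden [1] studied this trade-off when the weaker player observes the battlefield valuations and the stronger player observes nothing. For a three battlefield General Lotto game, they found exactly when the weaker player wins. They proposed extending their method, which rests on all-pay auctions, to arbitrary information structures. The present paper determines the computational cost of any such extension.

The Colonel Blotto game goes back to Borel [2], with major cases solved in [3], [4]. The General Lotto game imposes the budgets only in expectation. Its complete information payoff has a one-line formula [5], [6], which has made it the standard tractable basis for richer models [7]. Work on incomplete information treats particular structures: symmetric private budgets or valuations [8], [9], a private budget with two values [10], and observation of the opponent's allocation [11].

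For two-bidder all-pay auctions with finitely many signals, Siegel [12] constructs the equilibrium under a monotonicity condition, and Rentschler and Turocy [13] treat non-monotone cases. Quantile methods appear in [14] and give an explicit solution for independent private values [15]. On the computational side, Bichler and Ghosh give algorithms for the classical Blotto game [16], and hardness results when players value the battlefields differently [17]. We know of no earlier hardness result for the zero-sum Lotto game.

We formulate the game for arbitrary finite information structures (Section II). We then classify the complexity of its payoff for every fixed rational choice of valuations, prior and unequal budgets (Section III). Since P $\ne$ EXPTIME, our main lower bound is unconditional: no formula or procedure can decide exact payoff comparisons for all information structures in polynomial time. We also show that equilibrium bid distributions can require exponentially many pieces.

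The proof (Section IV) exploits a feature of the Lotto game. Under very weak information, the stronger player's overall bid distribution is almost fixed, but it remains free to choose which of its types place the higher bids. We make the best such ranking carry out an exponentially long computation, while one battlefield absorbs the differences in spending between types. The matching algorithms are in the Appendix.

Several ingredients are borrowed. The encodings of computation follow Siegelmann and Sontag [18], Balaji et al. [19], and Cai and Furst [20]. Our clock is a folding construction of the kind used in parametric linear programming [21] and neural network approximation [22]. Discretization and piecewise linear solutions, which we use in the Appendix, are familiar from continuous linear programming [23], [24].

## II. Model

### A. The General Lotto game

Players $I$ and $U$ have budgets $X_I=\gamma\in(0,1)$ and $X_U=1$. Each places a random nonnegative bid on each of $n$ battlefields, and its expected total bid may not exceed its budget. Requiring equality, as in [1], gives the same payoff, since raising a bid never hurts.

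The higher bidder on a battlefield gains its value and the other player loses it. A tie gives zero to both. If the values are commonly known and sum to one, the equilibrium payoff to $I$ is $\gamma-1$ [5], [6].

### B. Lotto games with arbitrary information structures

A state $\omega$ in a finite set $\Omega$ occurs with probability $p_\omega>0$. Battlefield $j$ is then worth $v_\omega^j\ge0$, and $V$ is the matrix of these values. We assume that the means $\bar v_j=\sum_\omega p_\omega v_\omega^j$ are positive and sum to one. **Throughout, $V$, $p$ and $\gamma$ are fixed and rational.**

An *information structure* is a distribution $P$ on a finite set $\Omega\times S\times T$ with first marginal $p$. Player $I$ observes its type $s\in S$, and $U$ observes $t\in T$. As an input to an algorithm, $P$ is an explicit table of rationals in binary.

Type $s$ chooses cumulative bid distributions $F_s^j$, and type $t$ chooses $G_t^j$. The budget applies to each type separately. Put
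$$w_j(s,t)=\sum_\omega P(\omega,s,t)\,v_\omega^j .$$
The expected share of the total value won by $I$ is
$$\Pi(F,G)=\sum_{j,s,t}w_j(s,t)\Big[\Pr(x>y)+\tfrac12\Pr(x=y)\Big],$$
where $x\sim F_s^j$ and $y\sim G_t^j$ are independent. Its payoff is $\pi_I=2\Pi-1$. The Bayes-Nash equilibria are the saddle points of $\Pi$.

**Lemma 1.** An equilibrium exists. Against any $G$, the supremum of $I$'s share is unchanged if ties count as wins, and it equals the minimum of
$$\sum_s\Big(\gamma\lambda_s+\sum_j\nu_{sj}\Big)\tag{1}$$
over $\lambda,\nu\ge0$ such that
$$\sum_t w_j(s,t)\,G_t^j(x)\le \nu_{sj}+\lambda_sx\qquad\text{for all } s,\ j,\ x\ge0 .\tag{2}$$

*Proof.* Given $F$, replace the bids by zero with probability $\varepsilon$, and then add to each bid a uniform variable on $[0,2\varepsilon\gamma/n]$. The result is feasible and atomless. Against any $G$, it earns at least $1-\varepsilon$ times what $F$ earns when ties count as wins. This proves the claim about ties. Formula (1) is Lagrange duality for each type's budget constraint, which zero bids satisfy strictly.

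The strategies of $I$ form a weakly compact convex set. On it, $\Pi(\cdot,G)$ is continuous and affine whenever $G$ is atomless. The minimax theorem [25] therefore applies with $U$ restricted to atomless strategies. By the same smoothing, this restriction does not change $\inf_G\Pi(F,G)$. So the game has a value and $I$ has an optimal strategy. The argument for $U$ is symmetric. ∎

We write $\Pi^*$ and $\pi_I^*(P)$ for the equilibrium share and payoff, and say that $I$ *wins* if $\pi_I^*(P)>0$. Let $\pi^{\rm full}$ be the payoff in the setting of [1], where $I$ observes $\omega$ and $U$ observes nothing.

## III. Results on General Lotto

We begin with the cases that need no computation.

**Proposition 1.** Every $P$ satisfies $\pi_I^*(P)\le\pi^{\rm full}$. If $V$ has rank one, every $P$ satisfies $\pi_I^*(P)=\gamma-1$.

*Proof.* Player $U$ may ignore its signal and use its optimal strategy against a fully informed opponent. If $V$ has rank one, the vector $(w_j(s,t))_j$ is proportional to $\bar v$ for all $s,t$. The complete information strategies then keep their guarantees against every opposing type. ∎

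### A. Main result: the complexity of the equilibrium payoff

**Theorem 1.** Suppose $V$ has rank at least two. Given $P$ and a rational $\pi_0$, deciding whether $\pi_I^*(P)>\pi_0$ is EXPTIME-complete.

**Theorem 2.** Consider approximating $\pi_I^*(P)$ with additive error.

(a) Error $\varepsilon$ is attainable in time polynomial in $1/\varepsilon$ and the size of $P$.

(b) Error $2^{-k}$, with $k$ in unary, is attainable in polynomial space. Attaining it is PSPACE-hard if $V$ has rank at least two.

(c) If $s$ and $t$ are independent given $\omega$, error $2^{-k}$ is attainable in time polynomial in $k$ and the size of $P$.

The lower bounds need very little information. Fix any $\varepsilon_0>0$, and let $\mu$ be the distribution of $t$. Call $P$ *faint* if $t$ is independent of $\omega$ and every entry $P(\omega,s,t)$ lies within a factor $1\pm\varepsilon_0$ of $p_\omega\mu_t/|S|$.

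**Theorem 3.** Suppose $V$ has rank at least two. In each case below, one can construct in polynomial time a faint $P$ and a rational $\pi_0\le(\gamma-1)/2$ such that $\Delta=\pi_I^*(P)-\pi_0$ is nonnegative and the stated property holds.

(a) For a fixed language in EXPTIME and a given word, $\Delta>0$ if and only if the word is in the language.

(b) For a fixed language in PSPACE and a given word, $\Delta\ge2^{-k}$ if the word is in the language and $\Delta=0$ otherwise. Here $k$ is a polynomial in the length of the word.

(c) For $m$ given in unary, $0<\Delta<2^{-2^m}$.

(d) For $m$ given in unary, there is no equilibrium in which all of $U$'s bid distributions are mixtures of a common list of $2^m$ point masses and uniform distributions.

We prove Theorem 3 in Section IV. Parts (a) and (b) give the lower bounds in Theorems 1 and 2. The upper bounds are proved in the Appendix.

### B. Deciding whether information outweighs strength

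**Corollary 1.** Consider deciding, given $P$, whether $I$ wins. If $\pi^{\rm full}\le0$, the answer is always no. If $\pi^{\rm full}>0$, the problem is PSPACE-hard. If $\pi^{\rm full}$ is positive and rational, it is EXPTIME-complete. Both lower bounds hold with $U$'s signal independent of the state.

*Proof.* Proposition 1 gives the first claim, and shows that $\pi^{\rm full}>0$ forces rank at least two. Let a public coin select a structure from Theorem 3 with probability $a$, and the structure of [1] otherwise. Budgets apply type by type, so the payoff is
$$a\Delta+\big[a\pi_0+(1-a)\pi^{\rm full}\big].$$
If $\pi^{\rm full}$ is rational, choose $a\in(0,1)$ to make the bracket zero and use Theorem 3(a). In general, Theorem 2(c) supplies enough digits of $\pi^{\rm full}$ to find a rational $a$ that puts the bracket in $(-a2^{-k},0]$. Then use Theorem 3(b). ∎

The three battlefield game of [1] has a uniform prior. Its rows are the cyclic shifts of $(1,\alpha,\beta)/(1+\alpha+\beta)$, where $1>\alpha\ge\beta>0$.

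**Corollary 2.** In this game, for fixed rational $\alpha,\beta$ and $\gamma<1$, deciding whether $I$ wins is EXPTIME-complete if $\pi^{\rm full}>0$, and trivial otherwise. For $\alpha=\beta$, the hard region is
$$\gamma>\tfrac13,\qquad \alpha<\frac{\gamma-\frac13}{4\gamma-3\gamma^2-\frac13}.$$

*Proof.* Let $\varphi$ take the values $1,\alpha,\beta$ on the successive thirds of $[0,1]$. Integrating the equilibrium marginals in [1] gives
$$\pi^{\rm full}=\frac{6}{1+\alpha+\beta}\int_0^\gamma\varphi(u)\Big(1-\frac u\gamma\Big)du-1 .$$
This is rational, so Corollary 1 applies. Solving $\pi^{\rm full}>0$ for $\alpha=\beta$ gives the region. ∎

Thus the curve that separates winning from losing in [1, Corollary 3] also separates a trivial problem from an EXPTIME-complete one.

## IV. Proof of Theorem 3

We encode computations as long chains of linear inequalities, chains as ranking problems, and ranking problems as Lotto games. The norm $\|\cdot\|$ is the maximum norm, and $|g|$ is the sum of the coordinates of a nonnegative vector $g$.

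### A. Chain systems

Let $m\ge2$, $L=2^m$ and $N=L/2$. Define the *clock* $c=(c_0,\dots,c_m)$ on $[0,L]$ by
$$c_0(\tau)=\tau,\qquad c_i(\tau)=|c_{i-1}(\tau)-2^{m-i}| .$$
Each $c_i$ is 1-Lipschitz. For $i\ge1$ we have $c_i(0)=2^{m-i}$ and $\int_0^Lc_i=2^{m-i-1}L$. The last coordinate $c_m(\tau)$ is the distance from $\tau$ to the nearest odd integer.

A *chain system* consists of $m$ in unary, a rational $y_0\in[0,1]^d$, and a list of rational affine inequalities in $(c,y,y')\in\mathbb R^{m+1}\times\mathbb R^d\times\mathbb R^d$. Let $f(c,y,y')\ge0$ be their largest violation, scaled down so that $f$ is 1-Lipschitz. The *defect* of the system is
$$\eta=\min_{y_1,\dots,y_N\in[0,1]^d}\ \max_{0\le k<N}f\big(c(2k+1),y_k,y_{k+1}\big).$$
An inequality whose violation is always at most $2$ can be imposed at the last step only, by adding $L-1-c_0$ to its larger side.

**Lemma 2.** Statements (a), (b) and (c) of Theorem 3 hold with a chain system in place of $P$ and $\eta$ in place of $\Delta$.

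*Proof.* (a) Take a deterministic machine with two binary stacks that decides the language in exponential time. Following [18], encode a stack $a_1a_2\cdots$, top first, by $\sigma=\sum_i(2a_i+1)4^{-i}$. The indicators of a nonempty stack and of top symbol $1$ are
$$(4\sigma)_+-(4\sigma-1)_+\qquad\text{and}\qquad(4\sigma-2)_+-(4\sigma-3)_+ .$$
Pushing $a$ gives $(\sigma+2a+1)/4$, and popping $a$ gives $4\sigma-2a-1$. Encode the control state by indicators.

A transition has three premises, namely the state and the two top symbols, with indicators $b_1,b_2,b_3$. Let $e\le4$ be the new value it assigns to a coordinate. Then $(e-4(3-b_1-b_2-b_3))_+$ equals $e$ if the transition applies, and $0$ otherwise. Summing over transitions gives the next configuration.

With a constant coordinate carried along, one step is therefore a composition of three maps of the form $z\mapsto(Az)_+$. Combine them into one block-cyclic matrix $A$, and add a coordinate that accumulates the indicator of acceptance. For a polynomially large $m$, this coordinate is positive after $N$ iterations if the word is accepted, and zero otherwise.

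As in [19], we remove subtraction. Split $A=A^+-A^-$ into nonnegative parts and write $z=z'-z''$, with $z''=0$ initially. The iteration is implemented by
$$(z',z'')\mapsto\big(\max\{A^+z'+A^-z'',\ A^-z'+A^+z''\},\ \ A^-z'+A^+z''\big).$$
After rescaling, this reads $x_{k+1}=\max\{M_1x_k,M_2x_k\}$ coordinatewise. Here $x_0$ lies in the unit cube, and $M_1,M_2\ge0$ have row sums at most one. For two known indices $i,i'$, the word is rejected exactly when $(x_N)_i\le(x_N)_{i'}$.

Let $y_k=(\bar x_k,r_k,r_k^1,r_k^2)$ and $y_0=(x_0,e_{i'},0,0)$, where $e_{i'}$ is a unit vector. Impose
$$\bar x_{k+1}\ge M_1\bar x_k,\qquad \bar x_{k+1}\ge M_2\bar x_k,$$
$$r_k=r_{k+1}^1+r_{k+1}^2,\qquad r_{k+1}=M_1^{\top}r_{k+1}^1+M_2^{\top}r_{k+1}^2,$$
and at the last step impose $(\bar x_N)_i\le r_N\cdot x_0$.

Any solution has $\bar x_k\ge x_k$ and $r_{k+1}\cdot x_{N-k-1}\le r_k\cdot x_{N-k}$. Hence $(x_N)_i\le(x_N)_{i'}$. Conversely, take $\bar x_k=x_k$, and assign each coordinate of $r_k$ to a matrix that attains the maximum in that coordinate of $x_{N-k}$. Then $|r_k|\le1$ and $r_N\cdot x_0=(x_N)_{i'}$. So $\eta=0$ exactly when the word is rejected.

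(b) Cai and Furst [20] prove the following for every language in PSPACE. For a polynomially large $m$, there are maps $\sigma_0,\dots,\sigma_{N-1}$ of $\{1,\dots,5\}$ to itself, with $\sigma_k$ computable in polynomial time from the word and $k$, such that the word is in the language exactly when $\sigma_{N-1}\circ\dots\circ\sigma_0(1)=1$.

At $\tau=2k+1$, the numbers $u_i=c_{i-1}-2^{m-i}$ for $1\le i<m$ are odd integers. Their signs determine $k$, by running the clock recursion backward from $c_{m-1}=1$. Since $c_i=|u_i|$, the inequalities
$$b_i\le c_i+u_i,\qquad 1-b_i\le c_i-u_i$$
force $b_i\in[0,1]$ to be the indicator of $u_i>0$.

Take a NAND circuit with polynomially many gates, say $Q$, that computes from these bits the indicators $o_{ab}$ of $\sigma_k(a)=b$. For a gate $o$ with inputs $o',o''$, impose
$$o\ge1-o',\qquad o\ge1-o'',\qquad o\le2-o'-o''.$$
Let $y_{k+1}$ consist of these bits and gates and a vector $z_{k+1}\in[0,1]^5$. Start from $z_0=e_1$, with the other coordinates of $y_0$ zero. Impose $z_{k+1}(b)\ge z_k(a)+o_{ab}-1$ for all $a,b$, and impose $z_N(1)\le0$.

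If the word is not in the language, the true computation is a solution. Now suppose it is in the language and all violations, before scaling, are at most $e$. By induction, every gate is within $3^Qe$ of its true value. Following the orbit of $1$ gives
$$1-N(3^Q+1)e\le z_N(1)\le e .$$
Thus $\log(1/\eta)$ is polynomially bounded.

(c) Take $d=1$, $y_0=1$, $y_{k+1}\ge y_k/2$ and $y_N\le0$. Then $0<\eta\le2^{-N}$. Increase $m$ by two. ∎

### B. Ranking problems

Let $\mu$ be a positive probability vector on $T$. A *ranking* is a nondecreasing map $\Gamma:[0,1]\to\mathbb R_+^T$ with $|\Gamma(u)|=u$ and $\Gamma(1)=\mu$. In the game, $\Gamma_t(u)$ will be the probability that $U$ has type $t$ and its bid lies in the lowest fraction $u$ of all its bids. We call $\Gamma_t/\mu_t$ the *rank distribution* of type $t$.

Given vectors $\zeta_s\in\mathbb R^T$ for $s\in S$ and a number $\theta\in(0,1)$, the cost of a ranking is
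$$J(\Gamma)=\int_{1-\theta}^1\max_s\ \zeta_s\cdot\Gamma(u)\,du .$$

**Lemma 3.** From a chain system one can compute rational vectors $\zeta_s\in[-1,1]^T$ with $\sum_s\zeta_s=0$. Given also a rational $\varepsilon\in(0,1)$, one can compute rational $\mu$, $\theta\le\varepsilon$, $J_0$ and $K>0$ with the following properties. Both computations take polynomial time.

(i) Every ranking has $J(\Gamma)\ge J_0+\min(\eta,1)^2/K$.

(ii) Some ranking $\Gamma^\circ$ has $J(\Gamma^\circ)\le J_0+K\eta$ and satisfies $\zeta_s\cdot\Gamma^\circ=0$ on $[0,1-\theta]$ for all $s$. Its rank distributions are within $\varepsilon$ of uniform in total variation.

(iii) A ranking with $J(\Gamma)=J_0$ cannot consist of fewer than $2^m$ linear pieces.

*Proof.* We regard types as jobs, and ranks, read from the top, as time. There are $m+4d+3$ jobs. The work done on them is
$$g=(g_0,g_1,\dots,g_m,\ a^+,a^-,b^+,b^-,\ g_{\mathsf x},g_{\mathsf z}),\qquad a^\pm,b^\pm\in\mathbb R^d .$$
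Put $R=2m+2d$. A *schedule* is a nondecreasing path with $g(0)=0$ and $|g(\tau)|=R\tau$. Thus $\tau=|g|/R$ is a linear function of $g$. Define the affine functions
$$\hat c_0=\tau,\qquad \hat c_i=g_i-\tau+2^{m-i}\quad(1\le i\le m),$$
$$a=y_0+a^+-a^-,\qquad b=y_0+b^+-b^- .$$
The $\hat c_i$ will reproduce the clock, and $a,b$ will serve as memory. Let $\upsilon(g)\ge0$ be the maximum of the following quantities:
$$|\hat c_{i-1}-2^{m-i}|-\hat c_i\qquad(1\le i\le m),\tag{3}$$
$$\|a^++a^--(\tau+1-\hat c_m)\mathbf 1\|,\qquad\|b^++b^--(\tau-1+\hat c_m)\mathbf 1\|,\tag{4}$$
$$\|a-b\|-(1-\hat c_m),\qquad f(\hat c,b,a)-\hat c_m,\tag{5}$$
$$-a_i,\qquad a_i-1\qquad(1\le i\le d).\tag{6}$$
Set
$$\Phi(g)=\sum_{i=1}^m3^{m-i}\hat c_i+3^m\upsilon,\qquad\psi(\tau)=\sum_{i=1}^m3^{m-i}c_i(\tau),\qquad D=\Phi-\psi .$$
The function $\Phi$ is a maximum of polynomially many affine functions of $g$.

*Step 1: the clock.* Let $\tau\in[0,L]$ and $d_i=\hat c_i-c_i(\tau)$, so that $d_0=0$. By (3), $d_i\ge-|d_{i-1}|-\upsilon$. Hence $d_i\ge|d_i|-2|d_{i-1}|-2\upsilon$. Multiplying by $3^{m-i}$ and summing gives
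$$D\ge\upsilon+\sum_{i=1}^m|\hat c_i-c_i(\tau)|\ge0 .\tag{7}$$

*Step 2: the memory.* Suppose a schedule has $D\le e$ on $[0,L]$. On $[2k+1,2k+2]$ the function $\tau-c_m$ is constant. By (4) and (7), each coordinate of $a^++a^-$ grows by at most $2e$ there. Both summands are nondecreasing, so $a$ moves by at most $2e$. Likewise, $b$ moves by at most $2e$ on $[2k,2k+1]$.

By (5) and (7), we have $\|a-b\|\le e$ at even times and $f(c,b,a)\le2e$ at odd times. By (6), there is $y_{k+1}\in[0,1]^d$ within $e$ of $a(2k+1)$. For $k\ge1$, passing through $b(2k)$, $a(2k)$ and $a(2k-1)$ shows that $\|b(2k+1)-y_k\|\le6e$. This also holds for $k=0$, since $b(0)=y_0$. Therefore $\eta\le8e$.

So $D$ reaches $\eta/8$ along every schedule. Schedules are $R$-Lipschitz, so the coefficients of $\Phi$ give a bound $\Lambda\ge1$, of polynomial bit length, on the Lipschitz constant of $D$ along any schedule. It follows that
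$$\int_0^LD\,d\tau\ge\frac{\min(\eta,1)^2}{128\Lambda}.\tag{8}$$

*Step 3: a good schedule.* Take $y_1,\dots,y_N$ attaining $\eta$. On $[2k,2k+1]$, move $a$ linearly from $y_k$ to $y_{k+1}$ while $b=y_k$. On $[2k+1,2k+2]$, move $b$ in the same way while $a=y_{k+1}$. This is realized by $g_i=\tau+c_i-2^{m-i}$ for $1\le i\le m$ and
$$a^\pm=\tfrac12\big[(\tau+1-c_m)\mathbf 1\pm(a-y_0)\big],\qquad b^\pm=\tfrac12\big[(\tau-1+c_m)\mathbf 1\pm(b-y_0)\big].$$
These functions start at zero, are nondecreasing, and have total rate at most $R$. Give the remaining rate to $g_0$, and keep $g_{\mathsf x}=g_{\mathsf z}=0$.

The path $(c,b,a)$ is 1-Lipschitz, so $f(c,b,a)\le\eta+c_m$. All other quantities in (3)–(6) are nonpositive. Hence $D\le3^m\eta$ on $[0,L]$.

*Step 4: padding.* We now append a long stretch on which all jobs are treated alike. Let $g^*$ have $g^*_{\mathsf z}=0$ and all other coordinates equal to $RL$. Put $L'=|g^*|/R>L$. Choose $A\ge\Phi(g^*)$ so large that
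$$\ell(\tau)=\psi(L)+\big(A-\psi(L)\big)\frac{\tau-L}{L'-L}$$
has slope at least $3^m$. Then $\ell\le\psi$ on $[0,L]$. Extend $\psi$ to $[L,L']$ by setting $\psi=\ell$ there.

List $\ell$ and the affine pieces of $\Phi$ as functions $\ell_1,\ell_2,\dots$ of $g$, and modify them as follows.

1. Add to each a nonnegative multiple of $g_{\mathsf x}$ so that its value at $g^*$ is $A$.
2. Choose $B$ so that all their linear coefficients are at most $B/R$, and let $\bar\ell=A+B(\tau-L')$.
3. Add to each a multiple of $g_{\mathsf z}$ so that its linear coefficients have the same sum as those of $\bar\ell$. This multiple is nonnegative.

Define $Z_s=\ell_s-\bar\ell$ for $s\ge1$ and $Z_0=-\sum_{s\ge1}Z_s$. Let $S$ be the set of these indices, including $0$. Every $Z_s$ vanishes on the line $g^*+\mathbb R\mathbf 1$. If $g\le g^*$ and $g_{\mathsf z}=0$, then $Z_s(g)\ge0\ge Z_0(g)$ for all $s\ge1$.

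Let $I_0=\int_0^{L'}(\psi-\bar\ell)\,d\tau$, which is an explicit rational number. The added terms are nonnegative, so every schedule satisfies
$$\int_0^{L'}\max_sZ_s\,d\tau\ge I_0+\int_0^LD\,d\tau .\tag{9}$$

Continue the schedule of Step 3 in a straight line to $g^*$, and then in a straight line to
$$\kappa=g^*+(RL/\varepsilon)\mathbf 1 .$$
Along it, $\max_sZ_s\le\psi-\bar\ell+3^m\eta$. This holds on $[0,L]$ by Step 3, and on $[L,L']$ by convexity. After time $L'$, all $Z_s$ vanish.

*Step 5: from schedules to rankings.* Since $Z_s(\kappa)=0$, we can write $Z_s(g)=C\,\zeta_s\cdot(\kappa-g)$. Here $C>0$ and $\zeta_s\in[-1,1]^T$ do not depend on $\varepsilon$, and $\sum_s\zeta_s=0$. Put
$$E=|\kappa|/R,\qquad\mu=\kappa/|\kappa|,\qquad\theta=L'/E\le\varepsilon .$$
The formula $g(\tau)=\kappa-|\kappa|\,\Gamma(1-\tau/E)$ identifies rankings with schedules ending at $\kappa$. Under this identification,
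$$J(\Gamma)=\frac1{CRE^2}\int_0^{L'}\max_sZ_s\,d\tau .$$
Set $J_0=I_0/(CRE^2)$. For a large enough $K$, claim (i) follows from (8) and (9).

Let $\Gamma^\circ$ correspond to the schedule of Step 4. Each job receives at least a fraction $1-\varepsilon$ of its work after time $L'$, at a constant rate. So each rank distribution is a mixture giving weight at least $1-\varepsilon$ to the uniform distribution on $[0,1-\theta]$. The uniform distribution on $[0,1]$ is such a mixture too. This proves (ii).

If $J=J_0$, then $D=0$ on $[0,L]$, and $\hat c_m=c_m$ by (7). Since $c_m$ has $2^m$ linear pieces, (iii) follows. ∎

### C. Connection of ranking problems to General Lotto

Since $V$ has rank at least two, some row $v_\omega$ is not a multiple of $\bar v$. Subtract $(\min_jv_\omega^j/\bar v_j)\,\bar v$ from this row and normalize. This gives a rational $h\in\mathbb R^\Omega$ and a battlefield $j_0$ such that $\delta=V^\top h$ satisfies
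$$\delta\ge0,\qquad\sum_j\delta_j=1,\qquad\delta_{j_0}=0 .$$
Take $\zeta$ from Lemma 3, and put $r=|S|$ and $\varepsilon=\varepsilon_1/r$. Here $\varepsilon_1>0$ is a sufficiently small rational constant, depending only on $V,p,\gamma,\varepsilon_0$. The constants in $O(\cdot)$ below depend only on $V,p,\gamma$. Define
$$P(\omega,s,t)=\frac{\mu_t}{r}\big(p_\omega+\varepsilon h_\omega\zeta_{st}\big).\tag{10}$$
These entries are positive, and their sum over $s$ is $p_\omega\mu_t$. So $P$ is a faint information structure, with
$$w_j(s,t)=\frac{\mu_t}{r}\big(\bar v_j+\varepsilon\delta_j\zeta_{st}\big).$$
If $U$'s ranking on battlefield $j$ is $\Gamma$, then by beating all ranks up to $u$, type $s$ wins
$$\frac1r\big(\bar v_ju+\varepsilon\delta_j\,\zeta_s\cdot\Gamma(u)\big).\tag{11}$$
On battlefield $j_0$ this does not depend on the ranking. Both players will use that battlefield to equalize the spending of their types.

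**Lemma 4.** We have $\Pi^*\le\gamma/2+\gamma\varepsilon J(\Gamma^\circ)$.

*Proof.* Let $M(u)=\max_s\zeta_s\cdot\Gamma^\circ(u)$. This function is nonnegative, 1-Lipschitz, and zero on $[0,1-\theta]$. Put
$$\lambda=\tfrac12+\varepsilon J(\Gamma^\circ),\qquad q_j(u)=\frac{\bar v_ju+\varepsilon\delta_jM(u)}{\lambda}.$$
Each $q_j$ is strictly increasing, since $\varepsilon<\bar v_j$. Also $\sum_j\int_0^1q_j=1$ and $\sum_jq_j\le4$.

On each battlefield $j\ne j_0$, let type $t$ bid $q_j(u)$, with $u$ drawn from its rank distribution under $\Gamma^\circ$. Let $e_t$ be its expected spending on these battlefields minus $\sum_{j\ne j_0}\int_0^1q_j$. Then $\sum_t\mu_te_t=0$, and $|e_t|\le4\varepsilon$ by Lemma 3(ii).

On battlefield $j_0$, let type $t$ bid $q_{j_0}(u)$, where $u$ has density
$$1+k_t(2u-1),\qquad k_t=-6\lambda e_t/\bar v_{j_0}=O(\varepsilon).$$
This cancels $e_t$, so every type spends exactly $1$. The $\mu$-average of these densities is $1$, so they also define a ranking.

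By (11), any bid $x$ of any type $s$ on any battlefield wins at most $\lambda x/r$. Each of the $r$ types spends at most $\gamma$. Hence $I$'s share is at most $\gamma\lambda$. ∎

For the converse, let $G$ be an equilibrium strategy of $U$. Let $q_j$ now denote the quantile function of the pooled distribution $\sum_t\mu_tG_t^j$. Spreading each atom uniformly over its ranks, independently of the type, we can write $U$'s bid as $q_j(\mathsf u)$ with $\mathsf u$ uniform on $[0,1]$. Then
$$\Gamma_t^j(u)=\Pr(\text{the type is }t\text{ and }\mathsf u\le u)$$
defines a ranking $\Gamma^j$. When ties count as wins, the bid $q_j(u)$ earns at least (11) with $\Gamma=\Gamma^j$. The budget of $U$ gives $\sum_j\int_0^1q_j\le1$.

**Lemma 5.** We have $\Pi^*\ge\gamma/2+\gamma\varepsilon\sum_j\delta_jJ(\Gamma^j)$.

*Proof.* We first show that the pooled bids are nearly uniform. Lemma 4 gives $\Pi^*\le\gamma/2+\varepsilon$. If $I$ ignores its signal, it faces the weights $\bar v_j\mu_t$. Applying Lemma 1 to this single type yields $\lambda,\nu_j\ge0$ such that, with $\nu=\sum_j\nu_j$,
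$$\gamma\lambda+\nu\le\frac\gamma2+\varepsilon,\qquad\lambda q_j(u)-\bar v_ju+\nu_j\ge0 .\tag{12}$$
Integrating the second inequality and summing over $j$ gives $\lambda\ge\frac12-\nu$. The first then gives $\nu\le\varepsilon/(1-\gamma)$, and so $\lambda=\frac12+O(\varepsilon)$. The nonnegative functions in (12) have total integral at most $\lambda-\frac12+\nu=O(\varepsilon)$. Therefore
$$\sum_j\int_0^1|q_j(u)-2\bar v_ju|\,du=O(\varepsilon).\tag{13}$$

We now construct a reply to $G$. On battlefield $j$, type $s$ bids $q_j(u)$, where $u$ has a density $\phi_s^j$ of total mass at most one. With the remaining probability it bids zero.

For $j\ne j_0$, set $\phi_s^j=\gamma$ on $[0,1-\theta]$. For $u>1-\theta$, set $\phi_s^j(u)=r\gamma$ for the first $s$ that maximizes $\zeta_s\cdot\Gamma^j(u)$, and $\phi_s^j(u)=0$ for the other types. The total mass is at most $\gamma(1+r\theta)\le\gamma(1+\varepsilon_1)\le1$. Put
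$$e_s=\sum_{j\ne j_0}\int_0^1q_j\,(\phi_s^j-\gamma)\,du,\qquad H=\int_0^1q_{j_0}(u)(2u-1)\,du .$$
We have $\sum_se_s=0$. By (13) and $\theta\le\varepsilon$,
$$|e_s|=O(r\varepsilon)=O(\varepsilon_1),\qquad H=\bar v_{j_0}/3+O(\varepsilon).$$
So for small $\varepsilon_1$, the function
$$\phi_s^{j_0}(u)=\gamma-\frac{e_s}{H}(2u-1)$$
is nonnegative, and it has mass $\gamma$. Each type now spends $\gamma\sum_j\int_0^1q_j\le\gamma$.

On every battlefield, the average of $\phi_s^j(u)$ over $s$ is $\gamma$. The first term of (11) therefore contributes $\gamma/2$ in total. The second term contributes nothing below $1-\theta$, because $\sum_s\zeta_s=0$ and $\delta_{j_0}=0$. Above $1-\theta$ it contributes $\gamma\varepsilon\delta_jJ(\Gamma^j)$ on battlefield $j$. By Lemma 1, counting ties as wins is legitimate. ∎

*Proof of Theorem 3.* Given a chain system, take $P$ from (10) and put $\pi_0=\gamma-1+2\gamma\varepsilon J_0$. Lemmas 3–5 give
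$$\frac{2\gamma\varepsilon}{K}\min(\eta,1)^2\ \le\ \pi_I^*(P)-\pi_0\ \le\ 2\gamma\varepsilon K\eta .$$
In particular, $\pi_0\le\pi_I^*(P)\le\gamma-1+2\varepsilon\le(\gamma-1)/2$. The numbers $K$ and $\varepsilon$ have polynomial bit length. So (a), (b) and (c) follow from Lemma 2, after increasing $m$ by a constant in (c).

For (d), take the system with $f=0$ and parameter $m+2$, so that $\eta=0$. Fix $j$ with $\delta_j>0$. By Lemmas 3–5, every equilibrium has $J(\Gamma^j)=J_0$. If $U$'s distributions are mixtures of a common list of $k$ point masses and uniform distributions, then $\Gamma^j$ has at most $3k$ linear pieces. Lemma 3(iii) gives $3k\ge2^{m+2}$, so $k>2^m$. ∎

## V. Conclusion

We classified the complexity of the General Lotto payoff as a function of the information structure, for fixed rational valuations, prior and unequal budgets. Once relative valuations depend on the state, exact comparison is EXPTIME-complete and high-precision approximation is PSPACE-complete. Coarse approximation remains efficient, as does high-precision approximation for conditionally independent signals.

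Two questions remain. When $\pi^{\rm full}$ is positive but irrational, we have shown only that deciding whether $I$ wins is PSPACE-hard and in EXPTIME. We have also not treated the Colonel Blotto game, where the marginals would have to be coupled to meet the budgets with probability one.

## Appendix

*Proof of Theorem 2(a) and the upper bound in Theorem 2(b).* By Lemma 1, $\Pi^*$ is the minimum of (1) over $(G,\lambda,\nu)$, subject to (2) and $U$'s budgets. Let $1/\varepsilon$ be an integer and put $h=\varepsilon/n$. Replace each optimal $G_t^j$ by
$$x\mapsto\min\{1,\ G_t^j(h\lfloor x/h\rfloor)+\varepsilon\}.$$
By Markov's inequality, the new distribution is supported on the grid $\{0,h,\dots,1/\varepsilon\}$. Since $(z-\varepsilon)_+\le(1-\varepsilon)z$ on $[0,1]$, each type now spends at most $(1-\varepsilon)(1+nh)\le1$.

Constraint (2) is restored by adding $\varepsilon\sum_tw_j(s,t)$ to $\nu_{sj}$, which raises (1) by $\varepsilon$. For distributions on the grid, (2) need only be checked at grid points. We obtain a linear program with value in $[\Pi^*,\Pi^*+\varepsilon]$, whose size is polynomial in $1/\varepsilon$ and the size of $P$. This proves (a).

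Now round the values of $G$, $\lambda$ and $\nu+\varepsilon$ up to multiples of $\varepsilon$. This preserves feasibility and raises (1) by $O(n|S|\varepsilon)$. A nondeterministic machine can guess $\lambda$ and $\nu$, and then guess $G$ one grid point at a time. It stores only the current and previous values and each type's accumulated spending. This takes space polynomial in $\log(1/\varepsilon)$ and the size of $P$. Savitch's theorem and binary search give the upper bound in (b). ∎

The remaining bounds use all-pay auctions. Fix a battlefield $j$, and write $W=w_j$ with rows $W_s$. For vectors of unit costs $\lambda\in\mathbb R_+^S$ and $\mu\in\mathbb R_+^T$, put
$$A_j(\lambda,\mu)=\inf_G\Big\{\sum_s\sup_{x\ge0}\big(W_sG(x)-\lambda_sx\big)+\int_0^\infty\mu\cdot(\mathbf 1-G(x))\,dx\Big\}.$$
Here $G=(G_t)_t$ ranges over all bid distributions with finite means.

**Lemma 6.** Let $\lambda,\mu>0$. Let $\sigma_1>\dots>\sigma_K$ be the positive numbers of the form $\mu_{T'}^\top W_{S'T'}^{-1}\lambda_{S'}$, where $W_{S'T'}$ is a nonsingular square submatrix. Put $\sigma_{K+1}=0$. Then $A_j(\lambda,\mu)$ is the minimum of the convex quadratic function
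$$\sum_s\nu_s+\frac12\sum_{k=1}^K(\sigma_k-\sigma_{k+1})x_k^2\tag{14}$$
over $\nu\in\mathbb R^S$, numbers $0=x_0\le\dots\le x_K$, and vectors $0\le G_0\le\dots\le G_K=\mathbf 1$, subject to
$$WG_k\le\nu+x_k\lambda,\qquad\mu\cdot(G_k-G_{k-1})=\sigma_k(x_k-x_{k-1}).$$

*Proof.* Linear interpolation turns any feasible point into a strategy whose cost is at most (14).

For the converse, note that $A_j$ is the value of a zero-sum game. In it, $I$ receives its share of battlefield $j$, minus its $\lambda$-weighted mean bids, plus $U$'s $\mu$-weighted mean bids. Sufficiently large bids are dominated by zero, so the argument of Lemma 1 gives a saddle point $(F,G)$.

Let $\chi=\mu\cdot G$. Replacing $G$ on an interval $[x,x']$ by its chord increases none of the suprema in $A_j$. By optimality,
$$\int_x^{x'}\chi\ \ge\ (x'-x)\,\frac{\chi(x)+\chi(x')}2 .$$
Letting $x\uparrow x'$ excludes jumps at positive bids. A continuous function that is not concave lies strictly below its chord inside some interval, so $\chi$ is concave. As $\mu>0$, each coordinate of $G$ is absolutely continuous on $[0,\infty)$. The same holds for $F$.

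For almost every $x>0$, both densities $f=F'(x)$ and $g=G'(x)$ exist, and $x$ is a best reply for each type with positive density. Restrict $W,f,g,\lambda,\mu$ to these types. The first-order conditions are then $Wg=\lambda$ and $f^\top W=\mu^\top$.

If $g\ne0$, let $Y$ be the inverse of a maximal nonsingular submatrix of the restricted $W$, padded with zeros. Then $WYW=W$, and
$$\chi'(x)=f^\top Wg=f^\top WYWg=\mu^\top Y\lambda\in\{\sigma_1,\dots,\sigma_K\}.$$
So $\chi$ is piecewise linear, takes its slopes from this list in decreasing order, and is eventually constant. Record $G$ at the breakpoints, giving length zero to unused slopes. This is a feasible point at which (14) equals $A_j$. ∎

*Proof of Theorem 2(c) and the upper bound in Theorem 1.* Dualize $U$'s budgets in Lemma 1; zero bids satisfy them strictly. This gives
$$\Pi^*=\inf_{\lambda\ge0}\ \sup_{\mu\ge0}\Big[\sum_jA_j(\lambda,\mu)+\gamma|\lambda|-|\mu|\Big].\tag{15}$$
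The sum $\sum_jA_j$ lies in $[0,1]$. It is convex and nonincreasing in $\lambda$, and concave and nondecreasing in $\mu$. Restricting to $\lambda\in[\varepsilon,1/\gamma]^S$ and $\mu\in[\varepsilon,1]^T$ therefore changes (15) by at most $(|S|+|T|)\varepsilon$. Restricting to positive vectors does not change it at all.

Rational convex quadratic programs are solvable in polynomial time [26]. A bounded convex function on a box can be minimized to $k$ digits in polynomial time from an oracle for approximate values, by applying the ellipsoid method to its epigraph [27, Section 4.3]. Apply this to the inner and then the outer problem in (15). We obtain $k$ digits of $\Pi^*$ in time polynomial in $k$, the size of $P$, and the number of square submatrices of each $w_j$ of order at most its rank.

If the signals are independent given $\omega$, each $w_j$ has rank at most $|\Omega|$. The number of such submatrices is then polynomial, which proves Theorem 2(c).

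In general this number is exponential, meaning at most $2^{\rm poly}$ in the input size. It remains to show that exponentially many digits decide whether $\pi_I^*>\pi_0$.

Fix the signs and the order of the bilinear forms in Lemma 6. The data of (14) are then polynomials in $(\lambda,\mu)$. Once the active constraints are chosen, the optimality conditions form a linear system of exponential size. If this system is feasible, it has a solution given by Cramer's rule for a square subsystem. Taking the union over all these choices describes the graph of $A_j$ by sign conditions on integer polynomials in polynomially many variables. Their degrees and coefficient bit lengths are exponential.

By (15), $\Pi^*$ is the endpoint of a half-line defined from these conditions with two blocks of quantifiers. With a fixed number of blocks and $v$ variables in all, quantifier elimination turns degree $D$ and bit length $B$ into degree $D^{{\rm poly}(v)}$ and bit length $BD^{{\rm poly}(v)}$. These bounds do not depend on the number of polynomials [28, Theorem 14.16].

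Thus $\pi_I^*-\pi_0$ is a root of a nonzero integer polynomial whose coefficients have exponential bit length. By Cauchy's root bound, it is either zero or at least $2^{-2^{\rm poly}}$ in absolute value. Its sign can therefore be found in exponential time. ∎

## References

[1] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "Characterizing the interplay between information and strength in Blotto games," arXiv:1909.03382, 2019.

[2] E. Borel, "La théorie du jeu et les équations intégrales à noyau symétrique," *Comptes Rendus de l'Académie des Sciences*, vol. 173, 1921.

[3] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND RM-408, 1950.

[4] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

[5] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, 2008.

[6] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

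[7] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

[8] T. Adamo and A. Matros, "A Blotto game with incomplete information," *Economics Letters*, vol. 105, 2009.

[9] D. Kovenock and B. Roberson, "A Blotto game with multi-dimensional incomplete information," *Economics Letters*, vol. 113, 2011.

[10] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "A General Lotto game with asymmetric budget uncertainty," arXiv:2106.12133, 2021.

[11] J.-T. Brethouwer, B. van Ginkel, and R. Lindelauf, "General Lotto games with scouts: Information versus strength," arXiv:2404.05841, 2024.

[12] R. Siegel, "Asymmetric all-pay auctions with interdependent valuations," *Journal of Economic Theory*, vol. 153, 2014.

[13] L. Rentschler and T. L. Turocy, "Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case," *Journal of Economic Theory*, vol. 163, 2016.

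[14] J. Lu and S. O. Parreiras, "Monotone equilibrium of two-bidder all-pay auctions redux," *Games and Economic Behavior*, vol. 104, 2017.

[15] Y. Ding, "An explicit solution for the two-bidder all-pay auction with arbitrary type distributions," arXiv:2609.14041, 2026.

[16] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221, 2026.

[17] M. Bichler and A. Ghosh, "The complexity of multiplayer Colonel Blotto games with player-specific values," arXiv:2609.30019, and "The complexity of discrete Colonel Blotto games," arXiv:2612.00487, 2026.

[18] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, 1995.

[19] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019, arXiv:1807.04920.

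[20] J.-Y. Cai and M. Furst, "PSPACE survives constant-width bottlenecks," *International Journal of Foundations of Computer Science*, vol. 2, 1991.

[21] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, 1980.

[22] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[23] L. Fleischer and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions," *Mathematics of Operations Research*, vol. 30, 2005.

[24] E. Shindin and G. Weiss, "Structure of solutions for continuous linear programs with constant coefficients," arXiv:1403.2186, 2014.

[25] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[26] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.

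[27] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[28] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
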